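\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathrm{E}}
\newcommand{\half}{\tfrac12}
\newcommand{\dBL}{d_{\mathrm{BL}}}

\title{A Short Proof of Asymptotic Normality and Bootstrap Validity
for Multivariate Niche Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Niche overlap indices measure how far species share their resources.
Beck and Harrar base their inference for a multivariate overlap index on a
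theorem stating that the plug-in estimator is asymptotically normal and that
the bootstrap has the same limit. Their proof uses empirical process theory and
the functional delta method. We give an elementary proof. An exchange of
integrals removes the quantile function from the index, and one variance bound
then linearizes the estimator and its bootstrap version at the same time. The
argument yields the covariance matrix explicitly. Of the original smoothness
assumption it uses only the continuity of the ROC curves at the point $1/2$,
which we show to be necessary.
\end{abstract}

\section{Introduction}
The niche of a species is the range of conditions and resources under which it
can persist \citep{hutchinson}. Species whose niches overlap are potential
competitors, so ecologists need estimates of this overlap together with
statements about their precision. Field data are often skewed and usually
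involve several variables, which calls for methods that are both nonparametric
and multivariate.

A nonparametric overlap index for two species was introduced by
\citet{parkinson} and carried over to several species by \citet{langthaler}.
\citet{beckharrar} treat $k$ species and $d$ variables jointly. Their main
result, Theorem~2.1, asserts that the vector of the $kd$ estimated indices is
asymptotically normal and that the bootstrap is consistent. The proof regards
the index as an integral of a receiver operating characteristic (ROC) curve
$G\circ F^{-1}$. It combines Donsker's theorem, the Hadamard differentiability
of $(G,F)\mapsto G\circ F^{-1}$, the functional delta method, the bootstrap
version of Donsker's theorem and the bootstrap version of the delta method. The
earlier two-sample theory of \citet{beck23} also passes through the ROC
process, using the strong approximation of \citet{hsieh}. Their Remark~3.1
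mentions that one might instead approximate the estimator by a sum of
independent variables, but they pursue this only for a modified estimator and
equal distributions.

The index also occurs in the literature on data depth. For continuous
distributions it is the quality index of \citet{liusingh} for the univariate
halfspace depth. \citet{zuohe} stated a limit theorem for such indices.
\citet{gnettner} showed that this theorem fails for unequal distributions,
repaired its proof for equal ones, and found the correct limit for a pair of
uniform distributions.

In this paper we prove the theorem of Beck and Harrar in full, with the law of
large numbers and Lindeberg's theorem as the only probabilistic limit theorems.
We write the index as $1-2\int|F-\half|\,dG$. In this form there is no inverse
to differentiate, and all remainders can be bounded through variances at single
points, so no uniform convergence is needed. Unconditionally, a bootstrap
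sample satisfies the same variance bound as the original sample up to a factor
of two. One calculation therefore serves for both halves of the theorem.

The tools are classical. In the above form the two-sample estimator is a linear
placement statistic \citep{orban}. We split it into linear terms and remainders
in the manner of \citet{chernoff}. The mixed remainder is bounded by a second
moment, as in \citet{brunnermunzel} and \citet[Lemma~1]{zuohe}, and the kink of
the absolute value is handled as in least absolute deviation regression
\citep{pollard}. Treating the bootstrap unconditionally is a known device
\citep[see][]{buecher}, and our last step is the usual argument for the
bootstrap of a mean \citep{bickel,singh}. Our contribution is to show that
these tools suffice, under a condition that cannot be weakened.

Section~\ref{sec:methods} describes the model and states the results.
Section~\ref{sec:examples} works out three examples, and
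Section~\ref{sec:discussion} closes with a discussion. All proofs are in
Appendix~\ref{sec:proofs}, where Sections~\ref{A1} and~\ref{A2} make up the
entire proof of the main theorem.

\subsection{Motivating Example}
Consider a specialist with niche distribution $F=\mathcal N(0,1)$ and a
generalist with $G=\mathcal N(0,4)$. At $u=F(x)$ the ROC curve
$R=G\circ F^{-1}$ has slope $R'(u)=\half e^{3x^2/8}$, which is bounded on
compact subintervals of $(0,1)$, as Beck and Harrar require. The asymptotic
variance of the empirical ROC curve at $u$ contains a positive multiple of
\[
R'(u)^2\,u(1-u)=\tfrac14 e^{3x^2/4}F(x)F(-x)
\]
\citep{hsieh}, and this tends to infinity as $|x|\to\infty$. So even for normal
data the ROC process may have no limit with bounded paths on $(0,1)$. The index
integrates over that whole interval, and a proof by the delta method on compact
subintervals needs a further estimate near the endpoints, which is not given in
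\citet{beckharrar}. The difficulty comes from the quantile function alone. In
the proof below every integrand is bounded and the tails need no attention.

\section{Statistical Methods}\label{sec:methods}
We work in the setting of \citet{beckharrar} and largely keep their notation.

\subsection{Statistical Model}
We observe $k$ independent samples. The $i$-th consists of i.i.d.\ vectors
$\mathbf X_{i1},\dots,\mathbf X_{in_i}$ with an absolutely continuous
distribution $\mathbf F_i$ on $\mathbb R^d$, whose marginal distribution
functions are $F_i^{(1)},\dots,F_i^{(d)}$. Put $N=n_1+\dots+n_k$. In component
$s$, each group is compared with the reference distribution
\[
H^{(s)}=\sum_{j=1}^k\lambda_jF_j^{(s)} .
\]
The weights are either $\lambda_j=n_j/N$ or fixed nonnegative numbers with sum
one.

For distribution functions $F$ and $G$ on $\mathbb R$, let
$F^{-1}(u)=\inf\{y:F(y)\ge u\}$. The overlap index is
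\begin{equation}\label{eq:def}
I(G,F)=\int_0^1G\circ F^{-1}(1-\alpha/2)\,d\alpha
      -\int_0^1G\circ F^{-1}(\alpha/2)\,d\alpha .
\end{equation}
It is linear in $G$, and $I(F,F)=\half$ if $F$ is continuous. The parameter of
interest is the vector $\mathcal I\in\mathbb R^{kd}$ with entries
$I(H^{(s)},F_i^{(s)})$, indexed by the pairs $(i,s)$. It depends on $N$ if the
weights do.

Our starting point is the representation
\begin{equation}\label{eq:rep}
I(G,F)=1-2\int\bigl|F(z-)-\half\bigr|\,dG(z),
\end{equation}
which holds for all $F$ and $G$, with or without atoms. It is derived in
Section~\ref{A1}. For continuous $F$ the right side equals
$\int\min(2F,1)\min(2-2F,1)\,dG$. This is the probability that a draw from $G$
lies between independent draws from the lower and the upper half of $F$, so
\eqref{eq:def} agrees with the probabilistic definition of the index.

\subsection{Estimation}
Let $\hat{\mathbf F}_i$ be the empirical distribution of the $i$-th sample,
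with marginals $\hat F_i^{(s)}$, and let
$\hat H^{(s)}=\sum_j\lambda_j\hat F_j^{(s)}$. The plug-in estimator
$\widehat{\mathcal I}_N$ has the entries
\begin{equation}\label{eq:est}
I(\hat H^{(s)},\hat F_i^{(s)})
=\sum_{j=1}^k\lambda_j\,I(\hat F_j^{(s)},\hat F_i^{(s)}).
\end{equation}
(The rank formula in Section~2.2 of \citet{beckharrar} leaves out the summand
$j=i$, which is close to $\lambda_i/2$. The theorem concerns the plug-in
estimator, which includes it.)

For the bootstrap, $n_i$ whole vectors
$\mathbf X^*_{i1},\dots,\mathbf X^*_{in_i}$ are drawn with replacement from the
$i$-th sample, independently across groups. Their empirical distribution is
$\hat{\mathbf F}_i^*$. Using the marginals of these distributions in
\eqref{eq:est} gives $\widehat{\mathcal I}_N^*$. We write
\[
T_N=\sqrt N\,\bigl(\widehat{\mathcal I}_N-\mathcal I\bigr),\qquad
T_N^*=\sqrt N\,\bigl(\widehat{\mathcal I}_N^*-\widehat{\mathcal I}_N\bigr).
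\]

\subsection{Asymptotic Distribution and Resampling}
Beck and Harrar impose two conditions.

\begin{assumption}\label{as:size}
For every $i$, $N/n_i$ converges to some $\tau_i\in(1,\infty)$ as $N\to\infty$.
\end{assumption}

\begin{assumption}\label{as:slope}
For all $i$ and $s$, the curve $H^{(s)}\circ(F_i^{(s)})^{-1}$ has a bounded
derivative on every interval $(a,b)$ with $0<a<b<1$.
\end{assumption}

Under Assumption~\ref{as:size} each weight $\lambda_j$ has a limit $w_j$, and
$w_j>0$ exactly when $\lambda_j>0$. Of Assumption~\ref{as:slope} we need very
little. If $F$ and $H$ are continuous, then $\{F=\half\}$ is an interval
$[m,m']$, and $F^{-1}(u)$ tends to $m$ as $u\uparrow\half$ and to $m'$ as
$u\downarrow\half$. The jump of $H\circ F^{-1}$ at $\half$ is thus
$H(m')-H(m)$. Continuity of the ROC curves at $\half$, which follows from
Assumption~\ref{as:slope}, is therefore equivalent to the condition
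\begin{equation}\label{eq:median}
H^{(s)}\text{ gives no mass to }\{z:F_i^{(s)}(z)=\half\},
\quad\text{for all $i$ and $s$.}
\end{equation}
This condition does not depend on $N$. It holds whenever the marginal medians
are unique.

To describe the limit, put $m_i^{(s)}=(F_i^{(s)})^{-1}(\half)$. Let
$\psi_j:\mathbb R^d\to\mathbb R^{kd}$ be the bounded function with entries
\begin{equation}\label{eq:psi}
\psi_j^{(i,s)}(\mathbf x)=
\begin{cases}
-2w_j\bigl|F_i^{(s)}(x^{(s)})-\half\bigr|, & i\ne j,\\[4pt]
2\sum_{l\ne i}w_l\bigl|F_l^{(s)}(x^{(s)})-F_l^{(s)}(m_i^{(s)})\bigr|, & i=j,
\end{cases}
\end{equation}
and define the nonnegative definite matrix
\begin{equation}\label{eq:Sigma}
\Sigma=\sum_{j=1}^k\tau_j\Cov\bigl(\psi_j(\mathbf X_{j1})\bigr).
\end{equation}

We write $\mathcal L^*$, $\E^*$ and $\Cov^*$ for law, expectation and
covariance given the data. As usual, conditional weak convergence is expressed
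by the distance $\dBL(P,Q)=\sup_f|\int f\,dP-\int f\,dQ|$, where $f$ runs
through the $1$-Lipschitz functions with $|f|\le1$. This distance metrizes weak
convergence on $\mathbb R^{kd}$ \citep[Theorem~11.3.3]{dudley}.

The following is Theorem~2.1 of \citet{beckharrar}, with a weaker hypothesis
and with $\Sigma$ identified.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:size} hold, together with Assumption~\ref{as:slope} or
merely \eqref{eq:median}. Then $T_N$ converges in distribution to
$\mathcal N(\mathbf 0,\Sigma)$, and
\[
\dBL\bigl(\mathcal L^*(T_N^*),\,\mathcal N(\mathbf 0,\Sigma)\bigr)\to0
\quad\text{in probability.}
\]
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{A2}.
\end{proof}

The law $\mathcal L^*(T_N^*)$ is an average of finitely many point masses whose
positions are measurable functions of the data. The distance in the theorem is
hence measurable, and convergence in probability is the same as convergence in
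outer probability.

Condition \eqref{eq:median} covers every case in which the conclusion is true.

\begin{proposition}\label{prop:converse}
If Assumption~\ref{as:size} holds and \eqref{eq:median} fails, then $T_N$ does
not converge in distribution to a law with mean zero.
\end{proposition}
\begin{proof}
The proof is given in Section~\ref{A3}.
\end{proof}

\subsection{Hypothesis Testing and Confidence Intervals}
The Wald-type and ANOVA-type procedures of Beck and Harrar replace $\Sigma$ by
the bootstrap covariance matrix $\widehat\Sigma^*=\Cov^*(T_N^*)$. This requires
convergence of second moments, which weak convergence alone does not give. It
follows from a small addition to our proof.

\begin{proposition}\label{prop:cov}
Under the conditions of Theorem~\ref{thm:main}, $\widehat\Sigma^*\to\Sigma$ in
probability.
\end{proposition}
\begin{proof}
The proof is given in Section~\ref{A4}.
\end{proof}

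If $\Sigma$ is nonsingular, Slutsky's lemma now shows that
$T_N^\top(\widehat\Sigma^*)^{-1}T_N$ converges in distribution to
$\chi^2_{kd}$. In that case the Wald-type test and the confidence ellipsoid
obtained by inverting it have the correct asymptotic level.

\section{Examples}\label{sec:examples}
Three cases can be computed by hand.

\begin{example}
{\bf (Equal Distributions)} Let $\mathbf F_1=\dots=\mathbf F_k$ and
$\lambda_j=n_j/N$, so that $w_j=1/\tau_j$. Then
$\psi_j^{(i,s)}(\mathbf x)=(\delta_{ij}-w_j)\,|2F_1^{(s)}(x^{(s)})-1|$. Let $C$
be the covariance matrix of the $d$ uniformly distributed variables
$|2F_1^{(s)}(X_{11}^{(s)})-1|$. Formula \eqref{eq:Sigma} becomes
\[
\Sigma=\bigl(\operatorname{diag}(\tau_1,\dots,\tau_k)
-\mathbf 1_k\mathbf 1_k^\top\bigr)\otimes C .
\]
The $(i,s)$ entry of $T_N$ has asymptotic variance $(\tau_i-1)/12$. The first
factor annihilates $(w_1,\dots,w_k)^\top$, so $\Sigma$ has rank at most
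$(k-1)d$. The nonsingularity assumed for the $\chi^2_{kd}$ approximation thus
fails when all distributions are equal.
\end{example}

\begin{example}
{\bf (Nested Uniform Distributions)} Let $k=2$, $d=1$ and
$(\lambda_1,\lambda_2)=(0,1)$, with $F_1$ uniform on $[0,1]$ and $F_2$ uniform
on $[0,\half]$. On the respective supports,
$\psi_1^{(1,1)}(x)=2\max(1-2x,0)$ and $\psi_2^{(1,1)}(x)=2x-1$, with variances
$5/12$ and $1/12$. The first entry of $T_N$ therefore has asymptotic variance
$(5\tau_1+\tau_2)/12$. With the scaling $(12n_1n_2/N)^{1/2}$ in place of
$\sqrt N$ this becomes $5-4/\tau_1$, the value that
\citet[Theorem~2.1(a)]{gnettner} obtain for the Liu--Singh statistic.
\end{example}

\begin{example}
{\bf (Gap at the Median)} Let $k=2$, $d=1$ and $\lambda_j=n_j/N$, with $F_1$
uniform on $[0,1]\cup[2,3]$ and $F_2$ uniform on $[1,2]$. Here
\eqref{eq:median} fails. By \eqref{eq:rep}, $I(F_2,F_1)=1$ and
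$I(\hat F_2,\hat F_1)=1-2|\hat F_1(1)-\half|$ almost surely. In view of
\eqref{eq:own} below, the first entry of $T_N$ converges to
$-w_2\sqrt{\tau_1}\,|Z|$ with $Z$ standard normal. If the densities are taken
to be constant on the closed supports, the ratio of the densities of $H$ and
$F_1$ is bounded along the quantiles of $F_1$, although the ROC curve jumps. So
the slope in Assumption~\ref{as:slope} has to be a derivative of the curve. A
bound on the density ratio alone is not enough.
\end{example}

\section{Discussion}\label{sec:discussion}
The limit theory of the overlap estimator does not require a limit theory for
the ROC curve. After the exchange of integrals in \eqref{eq:rep}, the only
irregular feature of the index is the kink of the absolute value, and
\eqref{eq:median} says that the reference distribution puts no mass on it.
Densities and sample quantiles play no part, and the dependence between the
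variables enters only through the covariance matrix of a sum of independent
bounded vectors.

The linearization uses only the independence of the groups, a variance bound of
order $1/n_i$, and the scarcity of ties within a group. It may therefore be of
use for other resampling schemes, or for serially dependent observations within
a species. We have not examined these extensions.

\begin{thebibliography}{99}

\bibitem[Beck and Harrar(2026)]{beckharrar}
Beck, J. and Harrar, S.~W. (2026). Nonparametric statistical inference for
multivariate niche overlap. arXiv:2604.05974.

\bibitem[Beck et~al.(2023)]{beck23}
Beck, J., Langthaler, P.~B., and Bathke, A.~C. (2023). Combining stochastic
tendency and distribution overlap towards improved nonparametric effect
measures and inference. arXiv:2311.17564.

\bibitem[Bickel and Freedman(1981)]{bickel}
Bickel, P.~J. and Freedman, D.~A. (1981). Some asymptotic theory for the
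bootstrap. \emph{The Annals of Statistics}, 9:1196--1217.

\bibitem[Brunner and Munzel(2000)]{brunnermunzel}
Brunner, E. and Munzel, U. (2000). The nonparametric Behrens--Fisher problem:
Asymptotic theory and a small-sample approximation. \emph{Biometrical Journal},
42:17--25.

\bibitem[B\"ucher and Kojadinovic(2019)]{buecher}
B\"ucher, A. and Kojadinovic, I. (2019). A note on conditional versus joint
unconditional weak convergence in bootstrap consistency results.
\emph{Journal of Theoretical Probability}, 32:1145--1165.

\bibitem[Chernoff and Savage(1958)]{chernoff}
Chernoff, H. and Savage, I.~R. (1958). Asymptotic normality and efficiency of
certain nonparametric test statistics. \emph{The Annals of Mathematical
Statistics}, 29:972--994.

\bibitem[Dudley(2002)]{dudley}
Dudley, R.~M. (2002). \emph{Real Analysis and Probability}. Cambridge
University Press.

\bibitem[Gnettner et~al.(2024)]{gnettner}
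Gnettner, F., Kirch, C., and Nieto-Reyes, A. (2024). Symmetrisation of a class
of two-sample tests by mutually considering depth ranks including functional
spaces. \emph{Electronic Journal of Statistics}, 18:3021--3106.

\bibitem[Hsieh and Turnbull(1996)]{hsieh}
Hsieh, F. and Turnbull, B.~W. (1996). Nonparametric and semiparametric
estimation of the receiver operating characteristic curve. \emph{The Annals of
Statistics}, 24:25--40.

\bibitem[Hutchinson(1957)]{hutchinson}
Hutchinson, G.~E. (1957). Concluding remarks. \emph{Cold Spring Harbor Symposia
on Quantitative Biology}, 22:415--427.

\bibitem[Langthaler et~al.(2024)]{langthaler}
Langthaler, P.~B., Gladow, K.-P., Kr\"uger, O., and Beck, J. (2024). A novel
method for nonparametric statistical inference for niche overlap in multiple
species. \emph{Biometrical Journal}, 66(7):e202400013.

\bibitem[Liu and Singh(1993)]{liusingh}
Liu, R.~Y. and Singh, K. (1993). A quality index based on data depth and
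multivariate rank tests. \emph{Journal of the American Statistical
Association}, 88:252--260.

\bibitem[Orban and Wolfe(1982)]{orban}
Orban, J. and Wolfe, D.~A. (1982). A class of distribution-free two-sample
tests based on placements. \emph{Journal of the American Statistical
Association}, 77:666--672.

\bibitem[Parkinson et~al.(2018)]{parkinson}
Parkinson, J.~H., Kutil, R., Kuppler, J., Junker, R.~R., Trutschnig, W., and
Bathke, A.~C. (2018). A fast and robust way to estimate overlap of niches, and
draw inference. \emph{The International Journal of Biostatistics}, 14(2).

\bibitem[Pollard(1991)]{pollard}
Pollard, D. (1991). Asymptotics for least absolute deviation regression
estimators. \emph{Econometric Theory}, 7:186--199.

\bibitem[Singh(1981)]{singh}
Singh, K. (1981). On the asymptotic accuracy of Efron's bootstrap. \emph{The
Annals of Statistics}, 9:1187--1195.

\bibitem[van~der Vaart(1998)]{vaart}
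van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University
Press.

\bibitem[Zuo and He(2006)]{zuohe}
Zuo, Y. and He, X. (2006). On the limiting distributions of multivariate
depth-based rank sum statistics and related tests. \emph{The Annals of
Statistics}, 34:2879--2896.

\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}
We set $\sgn(0)=0$. Lindeberg's theorem is used in the following form
\citep[a special case of][Proposition~2.27]{vaart}. Suppose that $S_N$ is a sum
of independent centered random vectors with norms at most $c_N$, that
$c_N\to0$, and that $\Cov(S_N)\to\Sigma$. Then $S_N$ converges in distribution
to $\mathcal N(\mathbf 0,\Sigma)$.

\subsection{Derivation of the representation}\label{A1}
A linear substitution in each integral of \eqref{eq:def} gives
\[
I(G,F)=2\int_0^1\sgn(u-\half)\int\mathbf 1\{z\le F^{-1}(u)\}\,dG(z)\,du .
\]
The indicator equals $1$ for $u>F(z-)$ and $0$ for $u<F(z-)$. Since
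\[
2\int_v^1\sgn(u-\half)\,du=1-2|v-\half|\qquad(0\le v\le1),
\]
Fubini's theorem yields \eqref{eq:rep}.

\subsection{Proof of Theorem \ref{thm:main}}\label{A2}
A tilde stands either for the empirical version of a quantity throughout, or
for its bootstrap version throughout. The expectation $\E$ is taken over both
the data and the resampling. In either case
$\tilde{\mathbf F}_1,\dots,\tilde{\mathbf F}_k$ are independent. In Steps~1--3
we fix $(i,s)$ and write $F=F_i^{(s)}$, $m=m_i^{(s)}$ and $n=n_i$.

\medskip\noindent\emph{Step 1: The variance bound.}
Each of the $n$ sample values behind $\tilde F$ has law $F$. Given the
resampling indices, any two of them are independent unless they are copies of
the same observation, and this has probability at most $1/n$. For a bounded
measurable $f$, the covariance of $f$ at two different sample positions is
therefore at most $\Var_F(f)/n$. Hence
\begin{equation}\label{eq:var}
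\E\Bigl(\int f\,d(\tilde F-F)\Bigr)^2\le\frac2n\Var_F(f).
\end{equation}
In particular, the difference
\[
\Delta(z)=\tilde F(z-)-F(z)=\int\mathbf 1\{x<z\}\,d(\tilde F-F)(x)
\]
satisfies $\E\Delta(z)^2\le1/(2n)$ for every $z$.

\medskip\noindent\emph{Step 2: A group compared with itself.}
Let $p_1,p_2,\dots$ be the jumps of $\tilde F$. By \eqref{eq:rep},
$I(\tilde F,\tilde F)$ is a left Riemann sum, with steps $p_r$, for
$\int_0^1(1-2|u-\half|)\,du=\half=I(F,F)$. The integrand is $2$-Lipschitz, so
the error is at most $\sum_rp_r^2$. This sum is the proportion of tied pairs
among the $n^2$ ordered pairs of sample values. As $F$ is continuous, the
values at two different positions are tied with probability at most $1/n$. Thus
\begin{equation}\label{eq:own}
\E\bigl|I(\tilde F,\tilde F)-I(F,F)\bigr|\le\E\sum_rp_r^2\le\frac2n .
\end{equation}

\medskip\noindent\emph{Step 3: Two different groups.}
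Let $G=F_j^{(s)}$ with $j\ne i$ and $\lambda_j>0$, and put $a(z)=F(z)-\half$.
By \eqref{eq:rep},
\begin{equation}\label{eq:split}
\begin{split}
I(\tilde G,\tilde F)-I(G,F)
&=-2\int|a+\Delta|\,d\tilde G+2\int|a|\,dG\\
&=-2\int|a|\,d(\tilde G-G)-2\int\sgn(a)\,\Delta\,dG-2R_1-2R_2,
\end{split}
\end{equation}
where
\begin{gather*}
R_1=\int\bigl(|a+\Delta|-|a|\bigr)\,d(\tilde G-G),\\
R_2=\int\rho\,dG,\qquad \rho=|a+\Delta|-|a|-\sgn(a)\,\Delta .
\end{gather*}

The integrand of $R_1$ is bounded in absolute value by $|\Delta|$ and is
independent of $\tilde G$. Conditioning on $\tilde F$ and applying
\eqref{eq:var} to group $j$, we get
\begin{equation}\label{eq:R1}
\E R_1^2\le\frac2{n_j}\int\E\Delta^2\,dG\le\frac1{n\,n_j}.
\end{equation}

The integrand of $R_2$ satisfies $0\le\rho\le2|\Delta|$, and it vanishes if
$|\Delta|<|a|$, because $a$ and $a+\Delta$ then have the same sign. Therefore
$\rho\le2\min\{|\Delta|,\Delta^2/|a|\}$ wherever $a\ne0$, which by
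\eqref{eq:median} is $G$-almost everywhere. Step~1 and dominated convergence
give
\begin{equation}\label{eq:R2}
\sqrt n\,\E|R_2|\le\int\min\Bigl\{\sqrt2,\frac1{\sqrt n\,|a|}\Bigr\}\,dG
\longrightarrow0 .
\end{equation}

Finally, $\sgn a(z)=\sgn(z-m)$ wherever $a(z)\neq0$, so that
\[
\int\mathbf 1\{x<z\}\sgn a(z)\,dG(z)=1-G(m)-|G(x)-G(m)|.
\]
Integrating against $\tilde F-F$ removes the constants and leaves
\begin{equation}\label{eq:lin}
-\int\sgn(a)\,\Delta\,dG=\int|G-G(m)|\,d(\tilde F-F).
\end{equation}

\medskip\noindent\emph{Step 4: Conclusion.}
Insert \eqref{eq:lin} into \eqref{eq:split} and sum over the groups with the
weights $\lambda_j$, as in \eqref{eq:est}. The term $j=i$ and the remainders
are $o(N^{-1/2})$ in $L^1$ by \eqref{eq:own}, \eqref{eq:R1} and \eqref{eq:R2}.
The linear terms are $O(N^{-1/2})$ in $L^2$ by \eqref{eq:var}, so in them
$\lambda_j$ may be replaced by $w_j$. Collecting the entries $(i,s)$, we obtain
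\begin{equation}\label{eq:expansion}
\E\Bigl\|\sqrt N\bigl(\widetilde{\mathcal I}_N-\mathcal I\bigr)
-\sqrt N\sum_{j=1}^k\int\psi_j\,d(\tilde{\mathbf F}_j-\mathbf F_j)\Bigr\|
\longrightarrow0 ,
\end{equation}
with $\psi_j$ from \eqref{eq:psi}. Put
\[
S_N=\sqrt N\sum_{j=1}^k\int\psi_j\,d(\hat{\mathbf F}_j-\mathbf F_j),\qquad
S_N^*=\sqrt N\sum_{j=1}^k\int\psi_j\,d(\hat{\mathbf F}_j^*-\hat{\mathbf F}_j).
\]
The empirical case of \eqref{eq:expansion} says that $\E\|T_N-S_N\|\to0$.
Subtracting it from the bootstrap case gives $\E\|T_N^*-S_N^*\|\to0$.

The vector $S_N$ is a sum of $N$ independent centered vectors with norms
$O(N^{-1/2})$, and its covariance matrix
$\sum_j(N/n_j)\Cov(\psi_j(\mathbf X_{j1}))$ tends to $\Sigma$. By Lindeberg's
theorem $S_N$, and hence $T_N$, converges in distribution to
$\mathcal N(\mathbf 0,\Sigma)$.

Given the data, $S_N^*$ is a sum of the same kind, with the covariances taken
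under $\hat{\mathbf F}_j$. We may assume that the samples are initial segments
of infinite i.i.d.\ sequences. Then $\Cov^*(S_N^*)\to\Sigma$ almost surely by
the strong law of large numbers, and Lindeberg's theorem applies for almost
every data sequence. In the bound
\[
\dBL\bigl(\mathcal L^*(T_N^*),\mathcal N(\mathbf 0,\Sigma)\bigr)
\le\E^*\|T_N^*-S_N^*\|
+\dBL\bigl(\mathcal L^*(S_N^*),\mathcal N(\mathbf 0,\Sigma)\bigr)
\]
the first term thus tends to zero in mean and the second almost surely. \qed

\subsection{Proof of Proposition \ref{prop:converse}}\label{A3}
Let \eqref{eq:median} fail at $(i,s)$, and use the notation of Section~\ref{A2}
in the empirical case. The relations \eqref{eq:var}--\eqref{eq:R1} and
$0\le\rho\le2|\Delta|$ were obtained without \eqref{eq:median}, and
$\sum_rp_r^2=1/n$ almost surely. They show that the entry $T_N^{(i,s)}$ is
bounded in $L^2$. If it converges in distribution, its mean therefore converges
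to the mean of the limit.

In \eqref{eq:split} the two linear terms and $R_1$ have mean zero, and the term
$j=i$ is negligible by \eqref{eq:own}. On the set $\{a=0\}$ we have
$\rho=|\Delta|$, and $\Delta(z)$ is a centered binomial proportion with success
probability $\half$. Writing $\kappa_j$ for the mass of this set under
$F_j^{(s)}$, we get $\E R_2\ge\kappa_j\E|\Delta(m)|$. Since
$\sqrt n\,\E|\Delta(m)|\to(2\pi)^{-1/2}$,
\[
\limsup_{N\to\infty}\E T_N^{(i,s)}
\le-\sqrt{2\tau_i/\pi}\,\sum_{j\ne i}w_j\kappa_j .
\]
The sum is positive, because \eqref{eq:median} fails at $(i,s)$ and
$\kappa_i=0$. \qed

\subsection{Proof of Proposition \ref{prop:cov}}\label{A4}
We show that \eqref{eq:expansion} also holds in $L^2$. Only \eqref{eq:own} and
\eqref{eq:R2} need to be strengthened.

The number of times a given observation enters $\tilde F$ is either $1$ or
binomial with parameters $n$ and $1/n$, so its third moment is at most $5$. By
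Jensen's inequality, $\E(\sum_rp_r^2)^2\le\E\sum_rp_r^3\le5/n^2$.

Next, a binomial proportion has fourth central moment at most $3/(16n^2)$. We
apply this to $\hat F(z-)$ and, given the data, to $\hat F^*(z-)$. With
$(x+y)^4\le8(x^4+y^4)$ it follows that $\E\Delta(z)^4\le3/n^2$ in both cases.
Hence
\[
n\,\E R_2^2\le n\int\E\rho^2\,dG
\le\int\min\Bigl\{2,\frac{12}{n\,a^2}\Bigr\}\,dG\longrightarrow0 .
\]
As in Step~4 we conclude that $\E\|T_N^*-S_N^*\|^2\to0$, so
$\E^*\|T_N^*-S_N^*\|^2\to0$ in probability. Since $\Cov^*(S_N^*)\to\Sigma$
almost surely, the Cauchy--Schwarz inequality gives $\Cov^*(T_N^*)\to\Sigma$ in
probability. \qed

\end{document}
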